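\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\title{\LARGE \bf A Direct Proof of the Robustness of Empirical Centroid Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A.}

\begin{document}
\maketitle

\begin{abstract}
Empirical Centroid Fictitious Play (ECFP) is a variant of Fictitious Play (FP) in which players respond to the average behavior of classes of interchangeable players. Swenson, Kar and Xavier showed that, in games with identical interests, ECFP approaches equilibrium for any vanishing, non-summable step sizes and any vanishing best-response errors. Their proof uses differential inclusions, chain transitive sets and Sard's theorem. This paper gives a short, self-contained proof of the full theorem that uses none of these tools. A one-step estimate shows that the common payoff converges, and that it still converges after a small multiple of the squared equilibrium gap is added to it. The gap therefore converges too, and its limit can only be zero.
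\end{abstract}

\section{Introduction}
A basic question about learning in games is whether players who repeatedly optimize against the observed past will approach an equilibrium. For Fictitious Play (FP) \cite{brown}, Monderer and Shapley \cite{ms} showed that they do when all players have the same payoff. FP requires a separate record for each opponent, which is costly in a large game. Empirical Centroid FP (ECFP) \cite{ecfp} replaces these records with one average for each class of interchangeable players.

In applications, two departures from the ideal algorithm are common:\\
(i) past observations are weighted using step sizes other than $1/t$;\\
(ii) best responses are computed with an error that vanishes, possibly very slowly.\\
Leslie and Collins \cite{lc} studied FP under both. Swenson, Kar and Xavier \cite[Theorem 1]{skx} showed that ECFP tolerates both, with no condition on the rates of decay.

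The proof in \cite{skx} passes to continuous time and relies on the theory of Bena\"im, Hofbauer and Sorin \cite{bhs}. The limit set of the algorithm is shown to be internally chain transitive for a differential inclusion, and such sets are then located using a Lyapunov function and Sard's theorem. This route also needs a uniform comparison between approximate and exact best responses. The later and more general work \cite{skxl}, which takes the same route, supplies that comparison by a covering argument \cite[Lemma 4.2]{skxl}.

The contribution of this paper is a proof of the same theorem that compares only consecutive iterates. Let $U$ be the common payoff and let $g$ be the equilibrium gap, i.e., the total gain available from unilateral deviations. We show that $U+\theta g^2$ converges along the centroid process for every sufficiently small $\theta\geq0$. Using two values of $\theta$ shows that $g$ converges, and the theorem follows. Approximate best responses enter only through their defining inequality. No result from the works cited is assumed.

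Several ingredients have a history. The one-step payoff estimate is essentially that of \cite{ms}, and is familiar from the Frank--Wolfe method \cite{lj}. The symmetry identity in the appendix condenses computations from the appendix of \cite{skx}. Lemma \ref{lem_values} adapts to games a classical algebraic argument about critical values of polynomials. Proving that a Lyapunov sequence converges by excluding repeated crossings of a non-critical level goes back at least to Nurminskii \cite{nur}. In such proofs, stationarity of the limit points is normally obtained from further estimates over blocks of iterations; see, e.g., \cite[Theorem 3.8 and Remark 3.9]{cfkls}. Lyapunov functions that combine an objective with a gap function are also known \cite{rus}. The step that we have not seen elsewhere is to apply the crossing argument to both $U$ and $U+\theta g^2$ and subtract, which makes the block estimates unnecessary.

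Section \ref{sec_prelim} fixes notation, and Section \ref{sec_ecfp} describes the algorithm and states the theorem. Section \ref{sec_values} treats equilibrium payoffs, Section \ref{sec_gap} derives the one-step estimates, and Section \ref{sec_limit} completes the proof. Section \ref{sec_concl} concludes.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Game Theoretic Notation}
Let $\Gamma$ be a game with players $N=\{1,\ldots,n\}$, finite action sets $Y_i$, and joint action set $Y=\prod_i Y_i$. We work under the following assumption.
\begin{assumption}
\label{a_common}
The players share one utility function $u:Y\to\mathbb{R}$.
\end{assumption}
Write $\Delta_i$ for the simplex of probability distributions on $Y_i$, whose vertices we identify with the actions, and put $\Delta^n=\prod_i\Delta_i$. The expected payoff at $p\in\Delta^n$ is the multilinear polynomial
\[
U(p):=\sum_{y\in Y}u(y)\,p_1(y_1)\cdots p_n(y_n).
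\]
We write $U(p_i,p_{-i})$ to single out the strategy of player $i$. The partial derivative of $U$ with respect to $p_i(y_i)$ is $U(y_i,p_{-i})$. For $\epsilon\geq0$, the joint $\epsilon$-best responses to $p$ form the set
\[
BR^\epsilon(p):=\Big\{a\in\Delta^n:\ U(a_i,p_{-i})\geq\max_{y_i\in Y_i}U(y_i,p_{-i})-\epsilon\ \text{ for all } i\Big\}.
\]
The set of Nash equilibria is $NE:=\{p\in\Delta^n: p\in BR^0(p)\}$. Euclidean distance from a point to a set is denoted by $d(\cdot,\cdot)$.

\subsection{Classes and Centroids}
A partition $\mathcal{C}=\{C_1,\ldots,C_m\}$ of $N$ is \emph{permutation invariant} if any two players in the same class have the same action set, and exchanging their actions never changes $u$. The \emph{centroid distribution} $\bar p\in\Delta^n$ of $p\in\Delta^n$ is given by
\[
\bar p_i:=\frac{1}{|C_k|}\sum_{j\in C_k}p_j,\qquad i\in C_k.
\]
The map $p\mapsto\bar p$ is linear. The \emph{symmetric Nash equilibria} and the \emph{mean-centric equilibria} are, respectively,
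\[
SNE:=\{p\in NE:\ p=\bar p\},\qquad MCE:=\{p\in\Delta^n:\ p\in BR^0(\bar p)\}.
\]

\section{Empirical Centroid Fictitious Play}
\label{sec_ecfp}
Suppose that $\Gamma$ is played in rounds $t=1,2,\ldots$. Let $a(t)\in\Delta^n$ be the joint action in round $t$, which may be mixed, and let $q(t)\in\Delta^n$ be the joint empirical distribution.\footnote{As in \cite{skx}, the condition $q(t)\in\Delta^n$ is part of the setup. It is automatic when all step sizes are at most $1$.} The sequence $\{q(t),\bar q(t)\}_{t\geq1}$ is an \emph{ECFP process} for $(\Gamma,\mathcal{C})$ if $q(1)=a(1)$ is arbitrary and, for $t\geq1$,
\begin{equation}
\label{eq_ecfp}
a(t+1)\in BR^{\epsilon_t}(\bar q(t)),\qquad q(t+1)=q(t)+\gamma_t\big(a(t+1)-q(t)\big).
\end{equation}
The step sizes $\gamma_t\geq0$ and errors $\epsilon_t\geq0$ are subject only to the following conditions.
\begin{assumption}
\label{a_step}
$\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.
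\end{assumption}
\begin{assumption}
\label{a_error}
$\epsilon_t\to0$.
\end{assumption}

The result to be proved is the main theorem of \cite{skx}.

\begin{theorem}
\label{thm_main}
Suppose that A.\ref{a_common}--A.\ref{a_error} hold and that $\mathcal{C}$ is permutation invariant. Then every ECFP process for $(\Gamma,\mathcal{C})$ satisfies\\
(i) $\lim_{t\to\infty}d(q(t),MCE)=0$,\\
(ii) $\lim_{t\to\infty}d(\bar q(t),SNE)=0$.
\end{theorem}

The hypotheses of the theorem are in force from now on. Lemma \ref{lem_values} shows that there are only countably many equilibrium payoffs. Lemma \ref{lem_step} bounds the change in the payoff and in the gap over one round. Lemma \ref{lem_conv} combines these facts to show that $U+\theta g^2$ converges, and the theorem is deduced in Section \ref{sec_proof}.

\section{Equilibrium Payoffs}
\label{sec_values}
A \emph{derivation} on a subfield $F\subseteq\mathbb{R}$ is an additive map $D:F\to\mathbb{R}$ obeying the product rule $D(bc)=b\,Dc+c\,Db$. In particular, $D0=D1=0$. The next lemma takes the place of Sard's theorem.

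\begin{lemma}
\label{lem_values}
The set $U(NE)$ is at most countable.
\end{lemma}
\begin{proof}
Let $K\subset\mathbb{R}$ be the field generated by the payoffs $u(y)$, $y\in Y$. Since $K$ is countable, it is enough to show that $v:=U(p)$ is algebraic over $K$ for each $p\in NE$.

Suppose that $v$ is transcendental over $K$. Start with the zero derivation on $K$, and adjoin first $v$ and then the coordinates of $p$. By Lemma \ref{lem_ext} (see the appendix), this gives a derivation $D$ that vanishes on $K$, is defined at every $p_i(y_i)$, and has $Dv=1$. Because $p$ is an equilibrium, each action $y_i$ satisfies either $U(y_i,p_{-i})=v$ or $p_i(y_i)=0$, and in the latter case $D(p_i(y_i))=0$. The product rule now gives
\[
1=D(U(p))=\sum_{i\in N}\sum_{y_i\in Y_i}U(y_i,p_{-i})\,D(p_i(y_i))
=v\sum_{i\in N}D\Big(\sum_{y_i\in Y_i}p_i(y_i)\Big)=nv\,D1=0,
\]
a contradiction.
\end{proof}

\section{The Equilibrium Gap}
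\label{sec_gap}
Define the \emph{equilibrium gap} at $p\in\Delta^n$ by
\[
g(p):=\sum_{i\in N}\Big[\max_{y_i\in Y_i}U(y_i,p_{-i})-U(p)\Big].
\]
Each summand is nonnegative, so $g\geq0$, with equality exactly on $NE$. Being a sum of maxima of finitely many polynomials, $g$ is Lipschitz on $\Delta^n$.

Permutation invariance is used only through the identity
\begin{equation}
\label{eq_sym}
\sum_{i\in N}U(\bar p_i,\bar q_{-i})=\sum_{i\in N}U(p_i,\bar q_{-i}),\qquad p,q\in\Delta^n,
\end{equation}
which is Lemma \ref{lem_sym} in the appendix. Taking $q=p$ gives $g(\bar p)=\sum_i[\max_{y_i}U(y_i,\bar p_{-i})-U(p_i,\bar p_{-i})]$. These summands are again nonnegative, and so
\begin{equation}
\label{eq_zero}
p\in MCE\iff g(\bar p)=0\iff\bar p\in SNE.
\end{equation}

Fix an ECFP process, and abbreviate $U_t:=U(\bar q(t))$ and $g_t:=g(\bar q(t))$.

\begin{lemma}
\label{lem_step}
There are a constant $L>0$ and a sequence $\delta_t\to0$ such that, for all $t$,
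\begin{equation}
\label{eq_step}
U_{t+1}-U_t\geq\gamma_t(g_t-\delta_t),\qquad |g_{t+1}-g_t|\leq L\gamma_t.
\end{equation}
\end{lemma}
\begin{proof}
Write $x=\bar q(t)$ and $a=a(t+1)$. Taking centroids in \eqref{eq_ecfp} gives
\begin{equation}
\label{eq_centroid}
\bar q(t+1)=x+\gamma_t(\bar a-x).
\end{equation}
On the compact convex set $\Delta^n$, the function $g$ is Lipschitz and the second derivatives of $U$ are bounded. Hence, for some $L>0$ depending only on $\Gamma$, we have $|g_{t+1}-g_t|\leq L\gamma_t$ and, by Taylor's formula,
\[
U_{t+1}-U_t\geq\gamma_t\sum_{i\in N}\big[U(\bar a_i,x_{-i})-U(x)\big]-L\gamma_t^2.
\]
By \eqref{eq_sym}, the sum is unchanged when $\bar a$ is replaced by $a$. Since $a\in BR^{\epsilon_t}(x)$, it is at least $g_t-n\epsilon_t$. Take $\delta_t:=n\epsilon_t+L\gamma_t$.
\end{proof}

\section{Limit Points of ECFP}
\label{sec_limit}
The series $\sum_t\gamma_t\delta_t$ may diverge, so convergence cannot be obtained just by summing \eqref{eq_step}. We look instead at the individual rounds in which a fixed level is crossed downward.

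\begin{lemma}
\label{lem_conv}
For each $\theta\in[0,\frac{1}{4L}]$, the sequence $w_t:=U_t+\theta g_t^2$ converges.
\end{lemma}
\begin{proof}
By \eqref{eq_step}, $g_{t+1}^2-g_t^2\geq2g_t(g_{t+1}-g_t)\geq-2L\gamma_tg_t$, and therefore
\begin{equation}
\label{eq_w}
w_{t+1}-w_t\geq\gamma_t\big(\tfrac12g_t-\delta_t\big).
\end{equation}
Suppose that the bounded sequence $w_t$ does not converge. By Lemma \ref{lem_values}, there is a number $v\notin U(NE)$ with $\liminf w_t<v<\limsup w_t$. Then
\begin{equation}
\label{eq_cross}
w_t\geq v>w_{t+1}
\end{equation}
for infinitely many $t$, and at each of these times \eqref{eq_w} forces $g_t<2\delta_t$. Along a subsequence of these times, $\bar q(t)$ converges to some $x\in\Delta^n$. Since $\delta_t\to0$, we have $g(x)=0$, i.e., $x\in NE$. By \eqref{eq_centroid} and $\gamma_t\to0$, $\bar q(t+1)$ tends to $x$ along the same subsequence. Thus both $w_t$ and $w_{t+1}$ tend to $U(x)$ along it, and \eqref{eq_cross} yields $v=U(x)\in U(NE)$, a contradiction.
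\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
\label{sec_proof}
Apply Lemma \ref{lem_conv} with $\theta=\frac1{4L}$ and with $\theta=0$, and subtract. It follows that $g_t^2$ converges, so $g_t$ has a limit $c\geq0$. If $c>0$, then \eqref{eq_step} gives $U_{t+1}-U_t\geq c\gamma_t/2$ for all large $t$. This is impossible, because $U$ is bounded on $\Delta^n$ and $\sum_t\gamma_t=\infty$. Hence $g_t\to0$.

By compactness, every subsequence of $\{q(t)\}$ has a further subsequence converging to some $p\in\Delta^n$. Along it $\bar q(t)\to\bar p$, so $g(\bar p)=0$. By \eqref{eq_zero}, $p\in MCE$ and $\bar p\in SNE$, so both $d(q(t),MCE)$ and $d(\bar q(t),SNE)$ tend to zero along this further subsequence. As the first subsequence was arbitrary, (i) and (ii) follow. \qed

\section{Conclusions}
\label{sec_concl}
The robustness of ECFP to general step sizes and inexact best responses can be established entirely in discrete time. It rests on a symmetry identity, the one-step bounds \eqref{eq_step}, and the countability of the set of equilibrium payoffs. The argument also shows that the payoff $U(\bar q(t))$ converges. When every class is a single player, it proves the corresponding robustness of classical FP in games with identical interests.

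\section*{Appendix}
\begin{lemma}
\label{lem_sym}
If $\mathcal{C}$ is permutation invariant, then \eqref{eq_sym} holds.
\end{lemma}
\begin{proof}
Let $i,j\in C_k$. Exchanging the strategies of $i$ and $j$ preserves $u$, and hence $U$. Since $\bar q_i=\bar q_j$, the linear functions $U(\cdot,\bar q_{-i})$ and $U(\cdot,\bar q_{-j})$ coincide. Call this common function $\ell_k$. Because $\sum_{i\in C_k}\bar p_i=\sum_{i\in C_k}p_i$, both sides of \eqref{eq_sym} equal $\sum_k\ell_k\big(\sum_{i\in C_k}p_i\big)$.
\end{proof}

The last lemma is textbook algebra (cf.\ \cite[Ch.~VIII, \S5]{lang}). We include its proof for completeness.

\begin{lemma}
\label{lem_ext}
Let $D$ be a derivation on a subfield $F\subseteq\mathbb{R}$, and let $z\in\mathbb{R}$. Then $D$ extends to a derivation on $F(z)$. If $z$ is transcendental over $F$, the value $Dz$ may be chosen freely.
\end{lemma}
\begin{proof}
Let $\zeta\in\mathbb{R}$. For $h=\sum_kc_kX^k\in F[X]$, put $T(h):=\sum_k(Dc_k)z^k+\zeta h'(z)$. The map $T$ is additive, agrees with $D$ on $F$, and satisfies $T(X)=\zeta$ and $T(fh)=f(z)T(h)+h(z)T(f)$.

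If $z$ is transcendental over $F$, then $h(z)\mapsto T(h)$ is well defined on $F[z]$ for any $\zeta$, and the quotient rule extends it to $F(z)$. Otherwise, let $\mu$ be the minimal polynomial of $z$ over $F$. Its derivative is nonzero and has smaller degree, so $\mu'(z)\neq0$, and we may choose $\zeta$ so that $T(\mu)=0$. Then $T$ vanishes on all multiples of $\mu$, so $h(z)\mapsto T(h)$ is well defined on $F[z]=F(z)$.
\end{proof}

\end{document}
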